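# Planted Programs and an Exponential Lower Bound for Decompiling Transformers by Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2026) decompile a transformer by translating it into a long D-RASP program and pruning that program. A short pruning that matches the model's predictions is read as the model's algorithm. We prove two limits on this approach.

First, short prunings can be planted. Suppose that the width and head dimension are at least the alphabet size. For almost all weights, any O(m) layers can be pruned to O(m) lines that decide any given C-RASP formula of size m, with coefficients in unary, on all inputs up to the context length. Only the learned constants of the pruning step are tuned. In sufficiently deep Gaussian models, deletion and layer norm rescaling alone suffice, and they approximate every D-RASP program without positions or element-wise operations at a size overhead that depends only on the alphabet.

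Second, short programs can be out of reach. We give an attention-only model with L layers and H ≥ 4 heads whose task has a short program, but whose every pruning with identical predictions has at least $(H/2)^{L/4}$ lines, even after its nonzero tensors are refitted.

These results concern which prunings exist, not which ones an optimizer finds.

## 1. Introduction

An explanation of a neural network should say more than its input–output behavior does. Decompilation aims at such an explanation in the form of a program. Huang et al. (2026) show that a transformer with linearized layer norm translates exactly into a language called D-RASP. The translation is exponentially long in the depth, so they prune it and accept the shortest program that matches the model on 90% of inputs. On small models that length-generalize, this often gives a few readable lines. They take this as evidence that the models implement those programs. Hu (2026) has since adapted the pruning procedure to language models with up to 24 layers.

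Two theorems would strengthen these findings. A *soundness* theorem would say that a short matching pruning reflects a computation of the model. A *completeness* theorem would say that a model running a simple algorithm has a short pruning. We show that neither holds in general.

The obstacle to soundness is that pruning also fits parameters. Ablated queries become learned vectors, and layer norms become learned scalars. These carry no information about the input, but they can carry a program.

- **Almost all weights (Theorem 3.3).** Under an explicit rank condition, the learned vectors let O(m) layers compute the one-bit answer of any m-step counting program, in O(m) lines. Counting programs include C-RASP. The retained lines do not depend on the weights or the context length, and no MLP is used.
- **No learned vectors (Theorem 3.4).** In O(m log m) Gaussian layers of fixed dimensions, the scalars alone suffice with high probability. They control the logits at every position, and also cover D-RASP programs without positions or element-wise operations.

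The obstacle to completeness is that the translation splits the residual stream into paths, and pruning cannot merge them again.

- **An exponential lower bound (Theorem 4.2).** There is an attention-only model that runs a small automaton over a sliding window and needs $H^{\Omega(L)}$ lines in every pruning with the same predictions. This matches the length of the unpruned translation up to a constant factor in the exponent. At exponentially long contexts the bound holds already for 5% match accuracy.

Together these show that the length of the shortest pruning can fall from exponential to linear under an arbitrarily small change of the weights (Corollary 4.3).

**Outline.** Section 2 defines prunings and counting programs. Section 3 describes how programs are planted, and Section 4 gives the consequences and the lower bound. Sections 5–7 cover related work and scope. Full proofs are in Appendices B–D.

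## 2. Prunings and Counting Programs

The alphabet $\Sigma$ has $n$ symbols, among them BOS, SEP, 0 and 1. An input is a string $x_0\cdots x_N$ with $N<T$, in which BOS occurs exactly at position 0. Every function $f(i)$ below depends only on $x_0,\dots,x_i$. We write $\|f\|$ for its largest absolute value over all inputs and positions.

**Transformers.** We use the model of Huang et al. (2026, App. B), with linearized layer norms absorbed into the weights and attention biases omitted. The space $\mathbb R^d$ is the residual stream modulo the direction that centering removes. The token embedding is $E\in\mathbb R^{d\times n}$, with columns $E_\sigma$. The unembedding is $U\in\mathbb R^{n\times d}$, with rows $U_\sigma$. Head $h$ has matrices $Q_h,K_h,W_h,O_h^\top\in\mathbb R^{d_h\times d}$, and $V_h=O_hW_h$.

**The translation.** A *path* $p$ starts at one of the one-hot variables `token` or `pos` and passes through heads in increasing layers. It has a variable $v_p$ and a matrix $C_p$. For a token path through $h_1,\dots,h_r$, we have $v_p(i)\in\mathbb R^n$ and $C_p=V_{h_r}\cdots V_{h_1}E$. Position paths use the position embedding in place of $E$. Put
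$$R_{h,p}=C_p^\top K_h^\top Q_h .$$
Apart from lines involving MLPs, which we never retain, the translation has three kinds of lines.

- A `select` line of head $h$, for earlier paths $q$ and $p$, contributes $v_p(j)\cdot R_{h,p}C_qv_q(i)$ to the score of key $j$ at query $i$.
- An `aggregate` line of $h$ averages $v_p(j)$ over $j\le i$, weighted by the softmax of the summed scores of $h$.
- A `project` line contributes $UC_pv_p(i)$ to the logits.

**Definition 2.1.** A *pruning* is obtained from the translation by the following moves.

- **Delete:** remove lines, keeping the definition of every variable still used. Removed selectors and projections drop out of their sums.
- **Scale:** multiply any $Q_h$, any $V_h$, or $U$ by its own positive scalar.
- **Constant:** add a key-only selector $v_p(j)\cdot R_{h,p}z$ to head $h$, or an output bias $Uz$. Each such line has its own $z\in\mathbb R^d$.

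All three belong to Step 2.1 of Huang et al. The scalars replace the variance in layer norm (their App. F.1), and the vectors act as learned queries (their App. F.3). The *size* of a program is its number of lines plus the number of selector occurrences in its `aggregate` lines. *Match accuracy* is the fraction of inputs on which program and model agree at all scored positions. Ties between logits are broken in a fixed order.

**Definition 2.2.** A *counting program* with $m$ steps is a list of $m$ integer-valued functions, called registers. Each is a lookup $\tau(x_i)$, or is formed from earlier registers $f,g$ as one of:

- $af+bg$ with $a,b\in\mathbb Z$, the product $fg$, or the zero test $\mathbb 1[f=0]$;
- the prefix sum $\sum_{j=1}^i f(j)$;
- $\mathrm{prev}\,f(i)=f(\max(i-1,0))$;
- $\mathrm{latest}(f,g)(i)=f(j^*)$, for 0/1-valued $g$. Here $j^*$ is the last $j\in[1,i]$ with $g(j)=1$, or $0$ if there is none.

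C-RASP (Yang and Chiang, 2024) is the language most closely tied to length generalization (Huang et al., 2025). Its formulas use token tests, Boolean operations, and comparisons $c+\sum_k\epsilon_k\#P_k\ge0$, where $\#P_k$ counts the positions so far that satisfy $P_k$. We take $\epsilon_k=\pm1$, so larger coefficients are written in unary. The size of a formula counts its operations and terms.

**Lemma 2.3.** A C-RASP formula of size $m$ has a counting program with $O(m)$ steps. This remains true with the temporal operators *previous* and *since*.

## 3. Planting Method

### 3.1 Step 1: From Counting Programs to Key-Only Attention

A *key-only head* aggregates one variable with scores $\sum_u\beta_u\cdot v_u(j)$, where the vectors $\beta_u$ are arbitrary. A *readout* is a function $\sum_u\beta_u\cdot v_u(i)$ of token-path variables. It is *standard* if it uses only `token` and at most two other variables, each with a path of at most two heads.

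**Proposition 3.1.** For every counting program with $m$ steps, every $T$ and every $\varepsilon\in(0,1)$, there is a program with $O(m)$ key-only heads in which each register is within $\varepsilon$ of a standard readout. Each head has at most six selectors, and each path has at most three heads. Only the coefficients depend on $T$ and $\varepsilon$. For a fixed counting program they are bounded by a polynomial in $T/\varepsilon$.

The idea is as follows. A head that puts nearly all its weight on BOS leaks a small amount proportional to $\sum_{j=1}^i e^{s(j)}$, where $s$ is its score. A head whose scores grow steeply with position attends to itself and leaks a little to the previous position. Amplifying both leaks and subtracting consecutive sums isolates $e^{s(i)}$. Attention thus supplies a per-position nonlinearity, without queries or MLPs.

### 3.2 Step 2: From Key-Only Attention to Given Weights

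Choose one head in each layer and number it by its layer.

**Definition 3.2.** The transformer is *nondegenerate* if:

1. $U$ has rank $n$;
2. $R_{h,p}$ has rank $n$ for every chosen head $h$ and every token path $p$ through at most three earlier chosen heads;
3. $(U_1-U_0)V_h(E_{\rm SEP}-E_{\rm BOS})\ne0$ for every chosen head $h$.

**Theorem 3.3.** If $d,d_h\ge n$, then Lebesgue-almost all weights are nondegenerate.

There is an absolute constant $c$ with the following property. Take a counting program with $m$ steps whose last register $f$ is 0/1-valued. Every nondegenerate transformer with at least $cm$ layers has a pruning of size at most $cm$ that predicts the token $f(N)$ on every input ending in its only SEP.

The pruning uses only Delete and Constant. Its set of lines depends only on the counting program. For a fixed program and fixed $E,U,Q_h,K_h,V_h$, its constants are polynomially bounded in $T$.

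The reason is that a matrix $R_{h,p}$ of full rank lets $z$ produce any key-only selector. The model's weights then only fix the coordinates in which the program is written.

**Example.** Two nondegenerate layers suffice for binary majority without ties:

```
1. a1 = aggregate(s=[], v=token)
2. s1 = select(k=a1,    op=λT(e_1 - e_0))
3. s2 = select(k=token, op=-2λT(e_0 + e_1))
4. a2 = aggregate(s=s1+s2, v=token)
5. logits1 = project(a2, op=U V_2 E)
6. logits2 = project(op=bias)
7. prediction = softmax(logits1+logits2)
```

In line 4, BOS has score 0 and each bit has score at most $-\lambda T$. SEP has score at least $\lambda$ if ones are in the majority, and at most $-\lambda$ otherwise. For large $\lambda$, `a2` is therefore nearly one-hot at SEP or at BOS. By condition 3, a suitable bias makes the output either the majority bit or the minority bit. Negating line 2 gives the other one. The same seven lines of the same model thus solve both tasks.

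### 3.3 Step 3: Doing Without Learned Vectors

One might respond by forbidding the Constant move. For random layers this does not help.

A *target of size $m$* is either a counting program with $m$ steps and $n$ registers designated as logits, or a D-RASP program of size $m$ with finite real tensors, no `pos` and no element-wise operations. The second kind may use arbitrary query-dependent selectors.

**Theorem 3.4.** Fix $d,d_h\ge n$ and matrices $E,U$ of rank $n$. Draw the entries of $Q_h,K_h,W_h,O_h$ in $L$ layers independently from a centered Gaussian. There is a constant $C$, depending on $n,d,d_h,E$, such that the following holds with probability tending to 1 as $L\to\infty$.

For every target of size $m\le L/(C\log L)$, every $T$ and every $\varepsilon>0$, some pruning of size $O_n(m)$ has logits within $\varepsilon$ of the target's at every position of every input. It uses only Delete and Scale.

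A constant fraction of random heads attend to BOS once their scores are scaled up. Their outputs are then constant vectors, and rescaling a few of them produces any desired constant query. Positive combinations of other heads make a query, or the logits, follow any computed register.

## 4. Results

### When must a short pruning exist?

Theorem 3.3 immediately gives a condition that refers only to behavior.

**Corollary 4.1.** Suppose that a model's answers at SEP agree with the output bit of an $m$-step counting program on a fraction $a$ of inputs. If its linearized weights are nondegenerate and it has at least $cm$ layers, then it has a pruning of size at most $cm$ with match accuracy $a$.

It does not matter how the model gets its answers. It may use a lookup table, or depend on the nonlinearity of layer norm. Moreover, any $cm$ layers will do. Shrinking their output matrices preserves nondegeneracy, so the matching program can lie entirely in heads whose effect on the original model is arbitrarily small.

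### When does no short pruning exist?

Let $H\ge4$ be a power of two, let $L$ be odd, and put $w=L+1$. Let $A$ be the Sylvester–Hadamard matrix of order $H/2$. The $H$ ordinary tokens are the pairs $(z,u)$, where $z$ indexes a row of $A$ and $u=\pm1$. Two of them also serve as the labels 0 and 1.

An input is BOS followed by ordinary tokens. At each position $i\ge w$, write the last $w$ tokens as $(z_1,u_1),\dots,(z_w,u_w)$. The task is to output 1 if
$$y=\prod_{t=1}^{w}u_t\;\prod_{r=1}^{w/2}A(z_{2r-1},z_{2r})$$
is positive, and 0 otherwise. This task has a counting program with $O(L+\log H)$ steps. By Proposition 3.1, it also has a D-RASP program of that size.

**Theorem 4.2.** For every $T>w$, some attention-only transformer with $L$ layers, $H$ heads per layer and width $O(LH)$ solves this task and has the following property. Take any pruning, and replace any of its nonzero tensors by arbitrary real tensors of the same shape. If the result has fewer than $(H/2)^{w/4}$ `project` lines, then:

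1. at every position $i\ge w$, it disagrees with the model on some input;
2. if $T>3wH^w$, its match accuracy on uniformly random inputs of length $T$ is below 5%.

The replacement covers the library primitives and the tensor optimization in Step 2.3 of Huang et al., applied to any line whose tensor is not already zero. The full translation has $(H+1)^{O(L)}$ lines. The worst-case length after pruning, at exact match, is therefore $H^{\Theta(L)}$.

The model advances an automaton by one token per layer. The factor $\prod_t u_t$ isolates the part of each path that visits every position of the window. That part is a product of one-token functions, and few such products cannot have the sign pattern of a large Hadamard matrix.

### Is the shortest length a stable property of a model?

**Corollary 4.3.** Let $H=4$. For every even $w$ and every $T>w$, there are attention-only transformers $\mathcal M_t$, with weights continuous in $t\ge0$, that solve the task above for all small $t$. Every pruning of $\mathcal M_0$ with the same predictions has at least $2^{w/4}$ lines. For every small $t>0$, $\mathcal M_t$ has such a pruning with $O(w)$ lines.

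## 5. Related Work

**Decompilation and ablation.** The translation of Huang et al. (2026) develops the path expansion of Elhage et al. (2021). Their pruning builds on optimal ablation (Li and Janson, 2024). Li and Janson discuss how a replacement value can mislead downstream components, and note that optimal constants do not entirely prevent this. We show that jointly chosen constants can install a whole algorithm.

**Interpretability illusions.** Makelov et al. (2023) show that subspace patching can activate dormant pathways. Sutter et al. (2025) show that causal abstraction becomes vacuous with unrestricted nonlinear alignment maps. Our planting results are in the same spirit. They need no alignment map, and they respect the demand that the explanation be short.

**Expressivity of frozen networks.** Strong lottery ticket theorems find target networks by masking weights of wider random ones (Malach et al., 2020). Otsuka et al. (2025) prove this for attention, with hidden dimension growing as $\log(1/\varepsilon)$. Random networks are also expressive when only normalization layers (Giannou et al., 2023a) or biases (Williams et al., 2024) are tuned, and Liu et al. (2026) study universality of fixed transformers. Theorem 3.4 shares the idea of combining random components by learned scales. Our results bound the number of *retained lines*, linearly in the target and independently of $T$ and $\varepsilon$. Theorem 3.3 needs no randomness.

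**Computing with attention.** Yang and Chiang (2024) and Yang et al. (2024) compile counting and temporal logics into softmax transformers with designed weights. Linearizing softmax around a dominant position is a known device (Giannou et al., 2023b), as is simulating neurons by heads (Huben and Morris, 2023). Proposition 3.1 adapts these ideas to causal heads with no queries and no adjustable value maps.

## 6. Discussion

We do not claim that the programs reported by Huang et al. are artifacts. Their models have at most four layers, and many of their programs use no key-only selector. Our constructions use large, carefully coordinated constants that gradient descent may never reach.

What fails is the acceptance criterion. In a sufficiently deep nondegenerate model, a short matching pruning exists whenever the answers have a short counting program. Evidence about the mechanism must then come from something further, such as limits on the fitted constants or agreement with the activations of the unpruned model. Whether such a restriction yields a soundness theorem is open.

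The lower bound uses a designed model with degenerate weights, and it does not allow zero tensors to be refitted. Whether a comparable bound holds at 90% match accuracy with polynomial context length is also open.

## 7. Conclusion

Pruning a D-RASP translation can produce any short counting program from almost any sufficiently deep and wide transformer. For some simple attention-only models, it cannot produce a short exactly matching program at all. Program length and match accuracy alone therefore do not certify what a transformer computes internally.

## References

- Elhage et al. (2021). A mathematical framework for transformer circuits. *Transformer Circuits Thread*.
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65.
- Giannou, Rajput, Papailiopoulos (2023a). The expressive power of tuning only the normalization layers. *COLT*.
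- Giannou et al. (2023b). Looped transformers as programmable computers. *ICML*.
- Hu (2026). Understanding transformer training dynamics via decompilation. arXiv:2612.38070.
- Huang et al. (2025). A formal framework for understanding length generalization in transformers. *ICLR*.
- Huang, Bakalova, Bhattamishra, Merrill, Hahn (2026). Discovering interpretable algorithms by decompiling transformers to RASP. arXiv:2602.08857.
- Huben, Morris (2023). Attention-only transformers and implementing MLPs with attention heads.
- Li, Janson (2024). Optimal ablation for interpretability. arXiv:2409.09951.
- Liu, Andoni, Hsu (2026). Fixed universal transformers. arXiv:2605.31423.
- Makelov, Lange, Nanda (2023). Is this the subspace you are looking for?
- Malach, Yehudai, Shalev-Shwartz, Shamir (2020). Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.
- Otsuka et al. (2025). The strong lottery ticket hypothesis for multi-head attention mechanisms. arXiv:2511.04217.
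- Sutter, Minder, Hofmann, Pimentel (2025). The non-linear representation dilemma. *NeurIPS*.
- Wendel (1962). A problem in geometric probability. *Math. Scand.* 11.
- Williams et al. (2024). Expressivity of neural networks with random weights and learned biases.
- Yang, Chiang (2024). Counting like transformers. arXiv:2404.04393.
- Yang, Strobl, Chiang, Angluin (2024). Simulating hard attention using soft attention. arXiv:2412.09925.

## A. FAQ

**1. Is the planted program textually the target?** No. It is a compiled version, in which every register of the target is linearly readable from three variables.

**2. Does planting need a separate vector for every selector?** Not if $d,d_h\ge6n$. For almost all weights, the at most six matrices $R_{h,p}$ used by a head in Theorem 3.3 then have jointly independent rows, so one query vector serves them all.

This is a polynomial condition, so one witness proves it. Take $E$ injective. Each head has one value input, so in layer order we can choose its $V$ to give its path any prescribed matrix $C_p$ of rank $n$. Make the columns of the relevant matrices jointly independent, and take $Q_h=K_h$ injective on their span.

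**3. Can the model of Theorem 4.2 have real layer norms?** Yes. Mirror each coordinate with its negative, and add a pair of large constant coordinates of opposite sign. With the gains rescaled, layer norm tends to the identity as that constant grows, so the predictions are eventually unchanged.

## B. Key-Only Constructions

Write $B(i)=\mathbb 1[i=0]$. Lookups, including $B$ and all constants, are readouts of `token`.

### B.1 Proof of Lemma 2.3

Boolean operations are arithmetic on bits. *Previous* is prev, and "$P$ since $Q$" is $\mathrm{latest}(Q(1-B),\,Q\vee\neg P)$.

For a comparison, compute $\ell(i)=c+\sum_{k=1}^r\epsilon_k\sum_{j=1}^iP_k(j)$. Counting position 0 would only change $c$. Put $\ell_0=\mathrm{prev}\,\ell$ and $\ell_k=\ell_{k-1}+\epsilon_kP_k$. For $j\ge1$, the values $\ell_0(j),\dots,\ell_r(j)$ lead from $\ell(j-1)$ to $\ell(j)$ in steps of size at most one. Counting the crossings between $-1$ and $0$ gives
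$$\mathbb 1[\ell(i)\ge0]=\mathbb 1[c\ge0]+\sum_{j=1}^i\sum_{k=1}^r\epsilon_kP_k(j)\,\mathbb 1\!\left[\ell_k(j)=\tfrac{\epsilon_k-1}{2}\right].$$
This takes $O(r)$ steps. ∎

### B.2 Gadgets

Define
$$\mathrm{avg}(s,f)(i)=\frac{\sum_{j=0}^ie^{s(j)}f(j)}{\sum_{j=0}^ie^{s(j)}}.$$
If $s$ and $f$ are readouts, then so is $\mathrm{avg}(s,f)$ after we add one key-only head for each variable of $f$. Each new head has one selector for each variable of $s$. The derivative of avg with respect to the scores is a covariance, so
$$\|\mathrm{avg}(s,f)-\mathrm{avg}(s',f')\|\le\|f-f'\|+2\|f\|\,\|s-s'\|.\tag{1}$$

**Lemma B.1.** Let $f,g$ be standard readouts of any program. Let $\|f\|,\|g\|,|a|,|b|\le D$ with $D\ge1$, and let $\eta\in(0,1)$. Consider any one of
$$af+bg,\qquad f^2,\qquad \textstyle\sum_{j=1}^if(j),\qquad \mathrm{prev}\,f,\qquad \mathrm{avg}(g,f),\qquad e^f\ (\text{if } f\le1).$$
After adding $O(1)$ key-only heads, it is within $\eta$ of a standard readout. The new heads have at most six selectors each, and their paths have at most three heads. The new coefficients are polynomially bounded in $T$, $D$, $1/\eta$ and the coefficients of $f,g$.

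*Proof.* **(a) Sums of exponentials.** Let $s\le1$ be a readout, and put $S(i)=\sum_{j=1}^ie^{s(j)}\le3T$. The number $s(0)$ does not depend on the input. For $M>0$, one head aggregating `token` gives the readout
$$M\cdot\mathrm{avg}\big(s+(\log M-s(0))B,\ 1-B\big)=\frac{MS}{M+S}.$$
This is within $9T^2/M$ of $S$. Taking $s=0$ approximates the index $\iota(i)=i$.

**(b) The previous position.** Let $f$ be any readout, let $0<\rho\le1/2$, and put $\bar f=\mathrm{avg}(\iota\log(1/\rho),f)$. Then
$$\frac{\bar f(i)-f(i)}{\rho}=\frac{\sum_{k=1}^i\rho^{k-1}\big(f(i-k)-f(i)\big)}{\sum_{k=0}^i\rho^k}.$$
Hence $f+(\bar f-f)/\rho=\mathrm{prev}\,f+O(\rho\|f\|)$, also at $i=0$. Replace $\iota$ by a fresh approximation from (a), with error $\xi$. By (1), this adds error at most $2\|f\|\xi\log(1/\rho)/\rho$. Choose $\rho$ first and then $\xi$.

**(c) The exponential.** For a readout $s\le1$,
$$e^s=S-\mathrm{prev}\,S+e^{s(0)}B.$$
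Approximate $S$ by (a) and apply (b) to the result. The resulting readout uses `token`, one variable with a one-head path, and one with a two-head path. It is standard, whichever variables $s$ uses.

**(d) Standardizing.** Let $F$ be a readout of at most six variables, counting `token`. If $\delta\|F\|\le1$, then $(e^{\delta F}-1)/\delta$ is within $\delta\|F\|^2$ of $F$. Choose $\delta$, and then apply (c) with error small compared with $\eta\delta$. This approximates $F$ by a standard readout. It applies to $af+bg$ (five variables), to the readout in (b) (six), and to $\mathrm{avg}(g,f)$ (four).

**(e) Squares and prefix sums.** For $\delta D\le1$, Taylor's theorem gives
$$\left|\frac{2(e^{\delta f}-1-\delta f)}{\delta^2}-f^2\right|\le\delta D^3,\qquad \left|\frac{\sum_{j=1}^ie^{\delta f(j)}-i}{\delta}-\sum_{j=1}^if(j)\right|\le\delta TD^2.$$
Choose $\delta$, and apply (c) or (a) with error small compared with $\eta\delta^2$. Each resulting readout has at most five variables, so (d) standardizes it.

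In each case we make a bounded number of choices, and each requires only an inverse-polynomial accuracy. ∎

### B.3 Proof of Proposition 3.1

All registers of a fixed counting program are bounded by some $D$ polynomial in $T$. Products reduce to squares through $4fg=(f+g)^2-(f-g)^2$. For integer-valued $f$, the zero test is within $e^{-\lambda}$ of $e^{-\lambda f^2}$.

For latest, use the score $\lambda(\iota g+B/2)$, where $\iota$ is the prefix sum of 1. It equals $\lambda j$ at positions $j\ge1$ with $g(j)=1$, equals $\lambda/2$ at position 0, and is zero elsewhere. Its maximum is at $j^*$, with a gap of at least $\lambda/2$. Averaging $f$ with this score gives $\mathrm{latest}(f,g)$ to within $2DTe^{-\lambda/2}$.

With $\lambda=O(\log(DT/\varepsilon))$, each step is thus within $\varepsilon/2$ of a composition of $O(1)$ operations from Lemma B.1. Within distance one of their exact arguments, these operations have Lipschitz constants polynomial in $T/\varepsilon$. For avg this is (1). For the exponential it holds because the exact argument is nonpositive.

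It therefore suffices to have the earlier registers, and the new gadgets, accurate to $\varepsilon/\mathrm{poly}(T/\varepsilon)$. Induction on the number of steps finishes the proof. Each step adds $O(1)$ heads, whatever the accuracy. ∎

## C. Proofs of the Planting Theorems

### C.1 Proof of Theorem 3.3

**Genericity.** Each condition in Definition 3.2 says that some polynomial in the weights is nonzero. None of these polynomials vanishes identically. For the rank conditions, let all matrices act as the identity on the first $n$ coordinates. For condition 3, keep these $E,U$ and let $V_h$ send $E_{\rm SEP}-E_{\rm BOS}$ to $E_1$. The degenerate weights thus lie in finitely many null sets.

**The program.** Add $O(1)$ steps computing
$$s=(2f-1)\,\mathbb 1[x_i={\rm SEP}]-\mathbb 1[x_i\notin\{{\rm BOS},{\rm SEP}\}].$$
Apply Proposition 3.1 with $\varepsilon=1/4$ to get a readout $\tilde s$ of $s$. Add a last head $h$ that aggregates `token` with score $\lambda\tilde s$.

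At the final position, the highest score is at SEP if $f(N)=1$ and at BOS otherwise. The gap is at least $\lambda/2$. So the output is within $2Te^{-\lambda/2}$, in $\ell_1$, of the corresponding one-hot vector.

**The embedding.** Place the $t$-th head of this program in layer $t$. Keep its one `aggregate` line and delete its original selectors. For each required selector $\beta\cdot v_p(j)$, solve $R_{t,p}z=\beta$ and use the Constant move. Full rank gives a solution with $\|z\|\le\|\beta\|/\sigma_{\min}(R_{t,p})$. By induction, the retained variables equal those of the key-only program exactly.

**The output.** Keep only the `project` line of the last variable. By condition 3, the logit of 1 minus the logit of 0 takes different values on the two one-hot vectors. If the value at SEP is the smaller one, replace $f$ by $1-f$ in $s$, which changes only coefficients.

Since $U$ has rank $n$, the bias is arbitrary. Use it to center the two values at zero and to suppress all other tokens. Taking $\lambda=O(\log T)$, with a constant depending on the weights, makes every prediction correct. There are $O(m)$ heads with at most six selectors each. ∎

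### C.2 Proof of Theorem 3.4

A family of vectors *positively spans* $\mathbb R^n$ if its nonnegative combinations fill $\mathbb R^n$. Call a head a *sink* if, for every query token, its token–token selector is strictly largest at the key BOS.

A block $J$ of consecutive layers is *good for* $R\in\mathbb R^{n\times d}$ if each of the following families positively spans $\mathbb R^n$:

- the vectors $RV_lE_{\rm BOS}$, over the sinks $l\in J$;
- for each $\sigma\ne{\rm BOS}$, the vectors $r_{l\sigma}=RV_l(E_\sigma-E_{\rm BOS})$, over $l\in J$.

**Lemma C.1.** For some $b=O(\log L)$, the following holds with probability tending to 1. Every block of $b$ layers is good for $U$, and for every $R_{h,p}$ such that $h$ comes after the block and $p$ is a token path of at most three heads before it.

*Proof.* Since $E$ has rank $n$, being a sink is a nonempty open condition on $Q_l,K_l$. Heads are therefore sinks independently, with some probability $\pi>0$. A block has at least $\pi b/2$ sinks, except with probability $e^{-\pi b/8}$.

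Fix the block and $R$, and condition on all weights except the $O_l$ in the block. Almost surely $R$ has rank $n$ and each $W_lE$ is injective, by the polynomial argument of C.1. Each family then consists of independent centered Gaussians whose covariances are positive multiples of $RR^\top$.

Wendel (1962) showed that $t$ independent uniform directions in $\mathbb R^n$ lie in a common half-space through the origin with probability
$$2^{1-t}\sum_{k<n}\binom{t-1}{k}\le 2^{1-t}t^n.$$
This applies after a linear change of coordinates. A finite family in no such half-space positively spans. So each pair of a block and a matrix fails with probability $e^{-\Omega(b)}$, and there are $O(L^5)$ pairs. ∎

Assume this event from now on. Write $v_l$ for the variable in which head $l$ aggregates `token`.

**Lemma C.2.** Let $F(i)\in\mathbb R^n$ be an affine function of $O_n(1)$ standard readouts. Let $J$ be a later block that is good for $R$. Using $O_n(1)$ key-only heads before and inside $J$, and one scalar $\gamma>0$, we can make
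$$\gamma\sum_{l\in J'}RV_lE\,v_l(i)$$
approximate $F(i)$ plus a constant vector, to any accuracy. Here $J'\subseteq J$ has $O_n(1)$ elements.

*Proof.* For each $\sigma$, Carathéodory's theorem writes each signed unit vector as a nonnegative combination of at most $n$ of the $r_{l\sigma}$. Let $J'$ collect the layers used. For each $\sigma$, the $r_{l\sigma}$ with $l\in J'$ still positively span.

Write $-\sum_lr_{l\sigma}$ as a nonnegative combination and add 1 to every coefficient. This gives $\mu_{l\sigma}>0$ with $\sum_l\mu_{l\sigma}r_{l\sigma}=0$. Since the vectors span, there are also linear functionals $\theta_{l\sigma}$ such that
$$\sum_l\mu_{l\sigma}\,\theta_{l\sigma}(y)\,r_{l\sigma}=y\qquad\text{for all }y\in\mathbb R^n.$$

Put $\Delta=F-\mathrm{prev}\,F$. Give head $l$ the score $\log M$ at position 0, and
$$s_l(j)=\log\mu_{l,x_j}+\delta\,\theta_{l,x_j}(\Delta(j))\qquad(j\ge1).$$
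As $M\to\infty$,
$$M\big(v_l(i)-e_{\rm BOS}\big)\to\sum_{j=1}^ie^{s_l(j)}(e_{x_j}-e_{\rm BOS}).$$
Apply $RV_lE$ and sum over $l$. The limit becomes
$$\sum_{j=1}^i\sum_l\mu_{l,x_j}e^{\delta\theta_{l,x_j}(\Delta(j))}r_{l,x_j}=\delta\big(F(i)-F(0)\big)+O(\delta^2).$$
Choose $\delta$ small, then $M$ large, and set $\gamma=M/\delta$. The scores arise from $F$ by $O_n(1)$ lookups, products, linear combinations and uses of prev. Lemma B.1 supplies them to whatever accuracy is then needed. ∎

**Building the target.** We first allow the Constant move, so that key-only heads embed as in C.1. A counting program is supplied by Proposition 3.1.

For a D-RASP target, every variable has dimension $n$. We approximate each coordinate by a standard readout, by induction over the lines. Consider an `aggregate` line with $r$ selectors and value $u$. Substituting the existing readouts into one selector gives
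$$\sum_pF_p(i)\cdot v_p(j).$$
Here $p$ ranges over the at most $2n+1$ variables used by the readouts of the key. Each $F_p$ is affine in the readouts of the query.

Take a new head $h$. For each selector and each $p$, apply Lemma C.2 to $F_p$, with $R=R_{h,p}$ and a fresh block. Scale the helpers' $V_l$ by $\gamma$; they are used for nothing else. Keep the selectors of $h$ with query $v_l$ and key $v_p$, and cancel the constant vector by a key-only selector. The scores of $h$ now approximate those of the target line.

Let $h$ aggregate the at most $2n+1$ variables used by the readouts of $u$. Apply the same readout coefficients to the results, and standardize them by step (d) of Lemma B.1. This costs size $O_n(1+r)$, and paths still have at most three heads. There are finitely many inputs and the target line is continuous in its arguments, so the induction achieves any accuracy.

For a D-RASP target, form the logits by $O_n(1)$ linear combinations per `project` line. For either kind of target, apply Lemma C.2 to the logits with $R=U$. Keep the helpers' `project` lines, and cancel the constant by the output bias.

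**Removing the Constant move.** Consider a key-only selector $\beta\cdot v_p(j)$ of a head $h$. Reserve a fresh block between $p$ and $h$. By goodness and Carathéodory's theorem,
$$\beta=\sum_l\gamma_lR_{h,p}V_lE_{\rm BOS}$$
for at most $n$ sinks $l$ of the block, with $\gamma_l>0$.

In each of these sinks, keep only the token–token selector and the variable $v_l$. Scale $V_l$ by $\gamma_l$ and $Q_l$ by $\Lambda$. Replace the key-only selector by the selectors of $h$ with query $v_l$ and key $v_p$. As $\Lambda\to\infty$, each $v_l(i)$ tends to $e_{\rm BOS}$, so the sum of these selectors tends to $\beta\cdot v_p(j)$. Replace the output bias in the same way, using $U$. With all other choices fixed, continuity gives the required accuracy for large $\Lambda$.

**Counting.** Every step needs at most a fixed number of heads and blocks per unit of size, so they can be reserved in advance. For a helper head of Lemma C.2, put its sink blocks after its key variables and before the block $J$. The total size is $O_n(m)$, and the number of layers is $O_n(mb)$. This is at most $L$ for a suitable $C$. ∎

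## D. Proofs of the Lower Bound and Its Corollary

### D.1 Proof of Theorem 4.2

**A short program.** In terms of the bits of its indices, $A(z,z')=\prod_b(1-2z_bz'_b)$. So the value of $A$ on the previous and current token takes $O(\log H)$ steps. Start from $f_1=u$ and set $f_{t+1}=u\cdot\mathrm{prev}\,f_t$, multiplied by that value when $t+1$ is even. Then $f_w=y$ at every position $i\ge w$.

**The model.** After $t$ tokens of a window, the automaton's state is the last index $z_t$ together with the sign $f_t$. There are $H$ states. The residual stream holds:

- the one-hot token;
- the position vector $(1,j,j^2,\mathbb 1[j=0])$;
- blocks $Z_2,\dots,Z_w$ of dimension $H$, initially zero.

Let $Z_1$ be the part of the token block that belongs to ordinary tokens. It vanishes at BOS.

Layer $l$ has one head for each ordinary token $\sigma$, with score
$$\lambda\big(2(i-1)j-j^2\big)+2\lambda T^2\,\mathbb 1[x_i\ne\sigma]\,\mathbb 1[j=0].$$
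For $i\ge1$, the unique maximum is at $j=i-1$ if $x_i=\sigma$, and at $j=0$ otherwise. The value matrix reads $Z_l$, applies the transition for $\sigma$ at step $l+1$, and writes to $Z_{l+1}$.

All blocks $Z_t$ vanish at position 0. By induction, as $\lambda\to\infty$, the block $Z_t(i)$ for $i\ge t$ tends to the one-hot state of the window of length $t$ ending at $i$. The unembedding sends the positive states of $Z_w$ to label 1 and the negative states to label 0. A large finite $\lambda$ solves the task.

**The form of a pruning.** Keys read only the position vector. Queries read only the position vector and the token. No head writes to these coordinates. Hence every nonzero selector has key `pos`, and its query is `token`, `pos` or absent. This survives all pruning moves and the replacement of nonzero tensors. It follows that the attention weights *from* a position $j$ depend on the input only through $x_j$.

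Fix $i\ge w$, and fix all tokens before the window ending at $i$. Expand a variable whose path has $r\le L$ heads as a sum over chains
$$i=j_0\ge j_1\ge\dots\ge j_r.$$
Each term is a product of attention weights from $j_0,\dots,j_{r-1}$ and a one-hot token or position vector at $j_r$. After projection, it is a product of one-token functions of the positions on the chain.

**Isolating one chain.** Let $G$ be the logit of 1 minus the logit of 0 at position $i$. Define
$$\widehat G(z_1,\dots,z_w)=2^{-w}\sum_{u\in\{\pm1\}^w}G(z,u)\prod_{t=1}^wu_t.$$
The bias contributes zero, and so does every chain that misses a position of the window. A chain has at most $L+1=w$ positions. The only one that can contribute is therefore $i,i-1,\dots,i-w+1$.

Each `project` line thus contributes a single product $\prod_tg_t(z_t)$. View $\widehat G$ as a matrix with rows indexed by $(z_1,z_3,\dots)$ and columns by $(z_2,z_4,\dots)$. Its rank is at most the number of `project` lines.

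**The sign pattern.** Suppose that the program is correct on every filling of the window. Then $yG\ge0$ always, and the inequality is strict for at least one of the two labels, because ties are broken in a fixed order. For each $z$, both labels occur as $u$ varies. So $\widehat G(z)$ is nonzero and has the sign of $\prod_rA(z_{2r-1},z_{2r})$.

This sign pattern is $A^{\otimes w/2}$, a Hadamard matrix of order $(H/2)^{w/2}$. By Forster (2002), a real matrix with the sign pattern of a Hadamard matrix of order $q$ has rank at least $\sqrt q$. The program therefore has at least $(H/2)^{w/4}$ `project` lines. This proves part 1, for every choice of the tokens before the window.

**Match accuracy.** Split the input after BOS into $\lfloor(T-1)/w\rfloor$ disjoint windows. Conditioned on all earlier tokens, a shorter program errs at the end of each window with probability at least $H^{-w}$. If $T>3wH^w$, the probability that it never errs is at most $(1-H^{-w})^{3H^w}\le e^{-3}<0.05$. ∎

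### D.2 Proof of Corollary 4.3

Take the model above with $H=4$, and pad its heads so that $d_h\ge n$. Add $n$ coordinates that are always zero, and let $U$ read them so that it has rank $n$. The matrix $E$ already has rank $n$.

By Theorem 3.4, a sufficiently long stack of layers exists that can be pruned, at size $O(w)$, to approximate the following logits: $y$ for label 1, $-y$ for label 0, and zero for every other token. Append this stack and multiply its output matrices by $t$. Call the result $\mathcal M_t$.

There are finitely many inputs and the predictions of $\mathcal M_0$ are strict, so they do not change for small $t$. At $t=0$, every path through an appended head has $C_p=0$ and cannot affect the logits of any pruning. Theorem 4.2 then gives the bound $2^{w/4}$. For $t>0$, the Scale move undoes the factor $t$, and the pruning of size $O(w)$ is available. ∎
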